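# The Limits of Independence Testing for Cluster-correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of independence for clustered data should keep its level whatever the dependence inside a cluster, and it should gain power from every observation. We determine how far these two demands are compatible. For arbitrary cluster sizes and effective cluster sizes, we find the minimax separation rate in $L_1$ and in $L_2$, up to logarithmic factors, over Sobolev alternatives of smoothness $s>D/4$ in dimension $D$. In $L_1$ the rate is $(NJ^2)^{-s/(4s+D)}+1/J$. Here $N$ is the total effective sample size, and $J$ is the least $j$ such that deleting the $j$ largest clusters leaves effective size at most $j^2$. With $m$ clusters of size $d$, the i.i.d. rate is attainable in $L_1$ against i.i.d. alternatives if and only if $d=O(m)$. The upper bounds are attained by a test that is valid in finite samples under arbitrary within-cluster dependence.

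## 1 Introduction

Observations often come in groups, such as relatives in a family, visits of a patient, or cells from a donor. The investigator wants to know whether two variables recorded on the same unit are dependent, but cannot model the dependence between units of the same group. Keeping one unit per group gives a valid test and wastes data. How much can a valid test recover from the remaining units?

Liu, Plantinga, Xiang and Wu [1] studied this observation-level hypothesis using the Hilbert–Schmidt Independence Criterion (HSIC) [2]. They derived its limiting null distribution for many clusters of one fixed size, proved consistency, and found large power gains over cluster-level analyses in simulations. They left unbalanced designs and efficient small-sample calibration open, and their theory does not quantify the gain.

For $N$ i.i.d. observations, the optimal separation rate is $N^{-2s/(4s+D)}$ [3, 4, 5]. For clustered data, limit theorems are available for means, regression estimators and U-statistics under growth conditions on the cluster sizes [6, 7, 8]. Impossibility results are known for means and variances when some clusters are very large [9]. To our knowledge, the optimal power of an independence test that is valid under arbitrary within-cluster dependence has not been determined.

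We determine it for every design, up to logarithmic factors. In two central cases we obtain conclusions with no logarithmic loss: the exact condition under which validity costs nothing in $L_1$, and the exact $L_2$ rate for balanced designs.

Several ingredients come from earlier work. Betting on a learned witness function is used in [10, 11], and with a clipped witness in [12]. Tests based on learned separating sets attain i.i.d. minimax rates [13]. Our lower bound combines the rare-event idea of Bahadur and Savage [14] with moment matching [15, 16].

The closest rates are those of tolerant goodness-of-fit testing [17, 18], whose three regimes correspond to ours at tolerance $1/J$. Those results do not give either of our bounds. Their tests need independent observations under the null. Our lower bound needs null perturbations that are one-sided and that affect only the largest clusters.

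Section 2 sets up the problem, and Section 3 states the results. Section 4 applies them to particular designs, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 General setting

Let $X\in[0,1)^p$ and $Y\in[0,1)^q$ have joint law $P$, and let $D=p+q$. Cluster $i\in\{1,\dots,m\}$ consists of $Z_{ij}=(X_{ij},Y_{ij})$ for $j=1,\dots,d_i$. The sizes $d_i$ are fixed. We write $\hat P_i$ for the empirical measure of cluster $i$, subscripts $X$ and $Y$ for marginals, and $Ph=\int h\,dP$.

**Assumption 2.1.** *The clusters are independent, and every $Z_{ij}$ has law $P$.*

The null class $\mathcal N$ consists of all sampling laws satisfying Assumption 2.1 with $P=P_X\otimes P_Y$. A test is *valid* if it rejects with probability at most $\alpha$ under every law in $\mathcal N$.

The $X$-values of a cluster need not be independent of its $Y$-values under $\mathcal N$. For example, take $X_{i1},X_{i2}$ i.i.d. and $(Y_{i1},Y_{i2})=(X_{i2},X_{i1})$. Permuting whole clusters is therefore justified only under a smaller null hypothesis.

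### 2.2 Alternatives and separation radius

The next two assumptions concern power only. The first assigns to each cluster an integer *effective size* $n_i\in[1,d_i]$.

**Assumption 2.2.** *For every $i$ and every measurable $h$ with $|h|\le1$,*
$$\mathbb E\exp\{n_i(\hat P_i-P)h\}\le\exp\{n_iPh^2\}.\tag{1}$$

This holds in the following cases (Lemma A.1).

- Arbitrary dependence, with $n_i=1$.
- Independent observations, with $n_i=d_i$.
- An $m_0$-dependent longitudinal series, with $n_i\le d_i/(m_0+1)$.
- Observations that are i.i.d. from $P_U$ given a random effect $U$, where $|dP_U/dP-1|^2\le\rho\le1$, with $n_i\le\min(d_i/4,1/\rho)$.

Label the clusters so that $n_1\ge\dots\ge n_m$, and put $N=\sum_in_i$.

Let $\|F\|_{H^s}^2=\sum_{\omega\in\mathbb Z^D}(1+|\omega|^2)^s|F_\omega|^2$, where the $F_\omega$ are the Fourier coefficients of $F$. Fix $s>D/4$, $B\ge2$, $R>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$.

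**Assumption 2.3.** *$P$ has a density $f\le B$, and $\Delta=f-f_X\otimes f_Y$ satisfies $\|\Delta\|_{H^s}\le R$.*

For $r\in\{1,2\}$, let $\mathcal A_r(\varepsilon)$ consist of the sampling laws satisfying Assumptions 2.1–2.3 with $\|\Delta\|_r\ge\varepsilon$. The *separation radius* $\varepsilon_r^*$ is the infimum of the $\varepsilon$ for which some valid test has power at least $1-\beta$ throughout $\mathcal A_r(\varepsilon)$.

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $(\alpha,\beta,s,p,q,B,R)$. They never depend on the design.

### 2.3 The HSIC witness

Divide each coordinate into $b$ equal intervals, giving $K=b^D$ cells. Let $k_X(x,x')$ equal $b^p$ if $x$ and $x'$ lie in the same cell of $[0,1)^p$, and zero otherwise. Define $k_Y$ likewise. The witness of an empirical measure $\hat P$ is
$$\hat\Delta(x,y)=\int k_X(x,x')k_Y(y,y')\,d(\hat P-\hat P_X\otimes\hat P_Y)(x',y').\tag{2}$$
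The empirical HSIC for these kernels is $\|\hat\Delta\|_2^2$.

## 3 Optimal independence testing for cluster-correlated data

For $\gamma\in[1/2,1]$, define
$$J_\gamma=\min\Big\{j\ge1:\ \sum_{i>j}n_i\le j^{2\gamma}\Big\},\qquad J=J_1,\qquad \ell=\log(e+N/J^2).$$
The index $J$ acts as an effective number of clusters. Put $\gamma_1=1$, $\gamma_2=\max\{1/2,\,2s/(2s+D)\}$, and
$$\Phi_r(x)=\Big(\frac{x}{NJ^2}\Big)^{s/(4s+D)}+J_{\gamma_r}^{-\gamma_r}.$$

**Theorem 3.1.** *For all $m$, all sizes $d_i$, all effective sizes $n_i$, and $r\in\{1,2\}$,*
$$c\,\Phi_r(\ell^{-4})\ \le\ \varepsilon_r^*\ \le\ C\,\Phi_r(\log eN).$$

The two bounds differ by a factor of at most $C(\log eN)^{5/4}$.

The lower bound is proved in Appendix C. Under the null laws used there, every observation is exactly uniform. Each of the $J$ largest clusters belongs to a rare latent class with probability $c/J$. Usually that class is not seen, and the sample then looks like one from a smooth dependent law.

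For the upper bound, we use clusters $1,4,7,\dots$ for training. Let $\hat P$ be the average of their empirical measures, with weights proportional to $n_i$, and compute $\hat\Delta$ from (2). With $\operatorname{clip}$ denoting truncation to $[-1,1]$, set
$$g_{t,t_0}=\operatorname{clip}\Big(\frac{\hat\Delta\,\mathbf 1\{|\hat\Delta|\ge t_0\}}{2t}\Big).$$
The other clusters are used in pairs. For $|g|\le1$ and $u>0$, let
$$W_l=\tfrac12\big(\hat P_{3l}-\hat P_{3l,X}\otimes\hat P_{3l-1,Y}\big)g,\qquad \lambda_l=\tfrac12\min(1,n_{3l}/u),$$
$$T(g,u)=\prod_{1\le l\le m/3}(1+\lambda_lW_l).$$
For a sufficiently large constant $C_0$, choose
$$\varepsilon_0=\Phi_r(\log eN),\quad b=\lceil\varepsilon_0^{-1/s}\rceil,\quad \sigma=C_0\sqrt{\frac{K\log eN}{N}},\quad u_r=J_{\gamma_r}^{2\gamma_r-1},$$
and define
$$T=\tfrac12T(g_{\sigma,0},J)+\tfrac12T(g_{C_0/u_r,\sigma},u_r).\tag{3}$$

The effective sizes need not be known. We compute (3) for each of $M\ge1$ prespecified candidate vectors $(n_i)$, and reject when the average is at least $1/\alpha$.

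**Theorem 3.2.** *This test is valid for every design and every list of candidates. For each candidate, it has power at least $1-\beta$ on the corresponding class $\mathcal A_r\big(C\log(eM)\,\Phi_r(\log eN)\big)$.*

Appendix B contains the proof. Roughly, training produces a bounded $g$ with $\int g\Delta$ of order at least $\min(\varepsilon,\varepsilon^2/\sigma)$ when $\|\Delta\|_1\ge\varepsilon$. The product detects this quantity once it exceeds a multiple of $1/J$.

The logarithm in the upper bound can be removed in two cases. Let $\varepsilon_1^{\rm iid}$ be the $L_1$ radius when $n_i=d_i$ and the alternatives are restricted to i.i.d. samples. Validity is still required on all of $\mathcal N$, so this radius isolates the cost of guarding against dependence.

**Theorem 3.3.**

*(a) For every design, $c\,\Phi_1(\ell^{-4})\le\varepsilon_1^{\rm iid}\le C\,\Phi_1(1)$. Hence, along any sequence of designs,*
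$$\varepsilon_1^{\rm iid}=O\big(N^{-2s/(4s+D)}\big)\quad\text{if and only if}\quad N=O(J^2).$$

*(b) If $n_i=n$ for all $i$, then*
$$\varepsilon_2^*\asymp(mn)^{-2s/(4s+D)}+m^{-\gamma_2}.$$

This is proved in Appendix D.

## 4 Examples

### 4.1 Balanced designs

If $n_i=n$ for all $i$, then $J\asymp\min(m,\sqrt{mn})$. Theorem 3.1 gives three regimes.

| Effective cluster size | $\varepsilon_1^*$, up to logarithms |
|---|---|
| $n\le m$ | $(mn)^{-2s/(4s+D)}$ |
| $m\le n\le m^{1+D/s}$ | $(m^3n)^{-s/(4s+D)}$ |
| $n\ge m^{1+D/s}$ | $1/m$ |

In the first regime, every effective observation counts in full. In the second, the exponent of the cluster size is halved. In the third, only additional clusters help.

For clusters of size $d$, Theorem 3.3(a) places the first boundary exactly at $d=O(m)$. This is the scale $d\asymp\sqrt N$ that appears in growth conditions for cluster-robust limit theorems [6, 7]. Here it limits all valid tests.

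In $L_2$ there is no middle regime. By Theorem 3.3(b), the i.i.d. rate persists until $n\asymp m^{\max\{2s/(2s+D),\,D/(4s)\}}$, and the rate does not improve afterwards.

### 4.2 One dominant cluster

Suppose one cluster has effective size $n\ge m$ and the others are singletons. In both norms the radius is, up to logarithms,
$$(nm)^{-s/(4s+D)}+m^{-1/2}.$$
The large cluster alone cannot make the radius tend to zero, and the singletons alone give $m^{-2s/(4s+D)}$. Together they can reach the parametric rate $m^{-1/2}$: the large cluster locates the dependence, and the singletons confirm it.

## 5 Discussion

Up to logarithms, the $L_1$ difficulty of the problem depends on the design through two numbers. The effective sample size $N$ determines how well dependence can be located. The index $J$ determines how small an effect can be confirmed under arbitrary within-cluster dependence.

A logarithmic gap remains in Theorem 3.1, and the range $s\le D/4$ is not covered. We have not optimized constants, so the test of [1] may be more powerful where its approximation is accurate. Finally, Assumption 2.1 excludes designs in which the law of an observation varies with the size of its cluster.

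# Appendix

## A Preliminary results

All lemmas are proved in Appendix E. The definitions give
$$J\le J_\gamma\le m\le\min(N,J+J^2),\qquad J^2\le4N,\qquad J^2\ell^4\le CN.\tag{4}$$
Let $\Pi$ denote averaging over cells. Put $\bar\Delta=\Pi\Delta$, $\xi=\hat\Delta-\bar\Delta$, and
$$G(g)=\int g\Delta,\qquad \Psi(t)=\int\min(\bar\Delta^2,\,t|\bar\Delta|).$$
Note that $|\Delta|\le B^2$, and that $G(g)=\int g\bar\Delta$ when $g$ is constant on cells.

**Lemma A.1.** *Condition (1) implies $\operatorname{Var}(\hat P_ih)\le2Ph^2/n_i$ for bounded $h$. It holds in the cases listed in Section 2.2. It also holds when $\hat P_i$ puts fixed weights, each at most $1/n_i$, on i.i.d. draws from $P$.*

The $L_2$ version of the next lemma is standard; see [19] for Hölder classes.

**Lemma A.2.** *Under Assumption 2.3, $\|\bar\Delta\|_r\ge\frac12\|\Delta\|_r-Cb^{-s}$ for $r\in\{1,2\}$.*

**Lemma A.3.** *Suppose Assumptions 2.1–2.3 hold, $N$ exceeds a large constant, and $K\le N/\log^2N$. Fix $t\ge\sigma$. With probability at least $1-\beta/2$,*
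$$\|\xi\|_\infty\le\frac\sigma2,\qquad G(g_{t,0})\ge\frac{\Psi(t)-C/N}{4t},\qquad \|g_{t,0}\|_2^2\le C\,\frac{\Psi(t)+K/N}{t^2}.$$

## B Proof of Theorem 3.2

Let $S(u)=\sum_{i\ge3}\min(1,n_i/u)$.

**Lemma B.1.** *Suppose Assumptions 2.1–2.3 hold. Fix $|g|\le1$, $u>0$ and $\kappa\ge1$. If*
$$G(g)S(u)\ge C\kappa\qquad\text{and}\qquad G(g)\,u\ge C\|g\|_2^2,\tag{5}$$
*then $T(g,u)\ge e^\kappa$ with probability at least $1-\beta/2$.*

**Level.** Under $\mathcal N$, given the training clusters, the $W_l$ are independent, lie in $[-1,1]$, and have mean zero. Each $T(g,u)$ is therefore nonnegative with mean one, and so is any average of such statistics. Markov's inequality gives validity.

**Preparation for power.** Fix a candidate, and write $\gamma=\gamma_r$ and $j=J_\gamma$. If $J$ or $N$ is bounded by a constant, then so is $m$, by (4). Since $\varepsilon_0\ge1/m$, the alternative class is then empty for large $C$. We may thus assume that $J\ge8$ and that $N$ is large.

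We claim that
$$S(j^{2\gamma-1})\ge j/2,\qquad S(J)\ge J/2.\tag{6}$$
If $n_j\ge j^{2\gamma-1}$, then $\sum_{i\ge1}\min(1,n_i/j^{2\gamma-1})\ge j$. Otherwise, minimality of $j$ shows that this sum is at least
$$j^{1-2\gamma}\sum_{i\ge j}n_i>j(1-1/j)^{2\gamma}\ge j-2.$$
Removing two terms leaves at least $j-4\ge j/2$. The second claim is the case $\gamma=1$.

By (4), $\varepsilon_0\ge cN^{-2s/(4s+D)}$. Since $s>D/4$,
$$K\asymp\varepsilon_0^{-D/s}\le CN^{2D/(4s+D)},$$
so $K\le N/\log^2N$. The definitions of $\sigma$ and $\varepsilon_0$, together with (4), also give
$$c/N\le\sigma/J\le C\varepsilon_0^2.\tag{7}$$

Let $\kappa=\log(3M/\alpha)$, and let $A$ be a large constant multiple of $\kappa$. The test rejects if either product in (3) is at least $e^\kappa$. If $\|\Delta\|_r\ge4A\varepsilon_0$, then Lemma A.2 gives $\|\bar\Delta\|_r\ge A\varepsilon_0$.

Write $\bar\Delta=v+w$ with $v=\bar\Delta\mathbf 1\{|\bar\Delta|\le2\sigma\}$. Condition on training data satisfying Lemma A.3 with $t=\sigma$. It suffices to verify (5) for one of the two products.

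**Case 1: $r=1$, or $\|v\|_2\ge A\varepsilon_0/2$.** We have $\Psi(\sigma)\ge\frac12\|v\|_2^2+\sigma\|w\|_1$. When $r=1$, either $\|v\|_2\ge A\varepsilon_0/2$ or $\|w\|_1\ge A\varepsilon_0/2\ge A/(2J)$. So throughout this case, (7) gives $\Psi(\sigma)\ge cA\sigma/J$, and then $G(g_{\sigma,0})\ge cA/J$. Together with (6) and $\|g_{\sigma,0}\|_2\le1$, this proves (5) for $u=J$.

**Case 2: $r=2$ and $\|w\|_2\ge A\varepsilon_0/2$.** Put $u=j^{2\gamma-1}$, $t=C_0/u$ and $g=g_{t,\sigma}$.

On cells where $|\hat\Delta|\ge\sigma$, we have $1/2\le\bar\Delta/\hat\Delta\le3/2$. Hence $g\bar\Delta\ge tg^2$ everywhere, so $G(g)u\ge C_0\|g\|_2^2$.

These cells include all those where $w\ne0$, and there $g\bar\Delta\ge\min\{w^2/(3t),|w|\}$. Therefore
$$G(g)\ge\min\Big\{\frac{\|w\|_2^2}{3t},\ \frac{\|w\|_2^2}{\|w\|_\infty}\Big\}.$$
The first entry is at least $cA/j$, because $\varepsilon_0\ge j^{-\gamma}$. Since $\|w\|_\infty\le\min(B^2,\sqrt K\|w\|_2)$, the second is at least
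$$cA\max\big(\varepsilon_0^2,\ \varepsilon_0^{1+D/(2s)}\big)\ge cA\varepsilon_0^{1/\gamma}\ge cA/j.$$
With (6), this proves (5). $\square$

## C Proof of Theorem 3.1

The upper bound is Theorem 3.2 with $M=1$. We prove the two terms of the lower bound separately. We use the fact that the total variation distance between $k$-fold products is at most $\sqrt{k\chi^2}$, where $\chi^2$ is the divergence between single factors. This follows from Pinsker's inequality.

### C.1 Null laws with a rare latent class

For a density $f$, let $Q_i(f)$ be the law of a cluster obtained by drawing $\min(d_i,2n_i)$ i.i.d. points from $f$ and repeating them cyclically. Each point receives weight at most $1/n_i$, so (1) holds by Lemma A.1. Put
$$\mathbb Q_j(f,f')=\bigotimes_{i\le j}Q_i(f)\otimes\bigotimes_{i>j}Q_i(f').$$

Suppose $f\le1/(1-\delta)$ with $0<\delta<1$. Then $f''=\{1-(1-\delta)f\}/\delta$ is a density. Under $(1-\delta)Q_i(f)+\delta Q_i(f'')$, every observation is uniform. Using this mixture for $i\le j$ and $Q_i(1)$ for $i>j$ gives a law in $\mathcal N$ within total variation $j\delta$ of $\mathbb Q_j(f,1)$. Thus every valid test satisfies
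$$\mathbb Q_j(f,1)(\text{reject})\le\alpha+j\delta.\tag{8}$$

For $\|\phi\|_\infty\le1/4$, let $\bar\phi=\int\phi$ and $f_\phi=(1+\phi)/(1+\bar\phi)\le B$. If $\phi\le0$ and $\|\phi\|_1\le\delta$, then (8) applies to $f_\phi$.

Write $\phi_X=\int\phi\,dy$ and $\phi_Y=\int\phi\,dx$. The function $\Delta$ associated with $f_\phi$ satisfies
$$(1+\bar\phi)^2\Delta=(1+\bar\phi)\phi+\bar\phi-\phi_X-\phi_Y-\phi_X\otimes\phi_Y.$$
Marginalization does not increase the $H^s$ norm, and $\|\phi_X\otimes\phi_Y\|_{H^s}\le\|\phi_X\|_{H^s}\|\phi_Y\|_{H^s}$. Hence
$$\|\Delta\|_{H^s}\le C\big(\|\phi\|_{H^s}+\|\phi\|_{H^s}^2\big),\qquad \|\Delta\|_r\ge\tfrac45\|\phi\|_r-4\big(\|\phi_X\|_2+\|\phi_Y\|_2\big).\tag{9}$$

Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^D$. Let $\psi_k$ be its copy, of the same height, on cell $k$. Then
$$\Big\|\sum_k\theta_k\psi_k\Big\|_{H^s}^2\le Cb^{2s}K^{-1}\sum_k\theta_k^2.\tag{10}$$
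For integer orders this follows from disjointness of the supports. Other orders follow by Hölder's inequality on the Fourier coefficients.

### C.2 The term $J_\gamma^{-\gamma}$

Let $\gamma=\gamma_r$ and $j=J_\gamma$. For a small constant $c_0$, take
$$b=\lceil400\,j^{2(1-\gamma)/D}\rceil,\qquad \phi=-c_0(K/j)\psi_1.$$
Since $\gamma\ge\max\{1/2,2s/(2s+D)\}$, we have
$$\|\phi\|_\infty+\|\phi\|_{H^s}\le Cc_0,\qquad \|\phi\|_1\le c_0/j,\qquad \|\phi\|_2\asymp c_0j^{-\gamma}.$$
By Cauchy–Schwarz, both $\|\phi_X\|_2$ and $\|\phi_Y\|_2$ are at most $\|\phi\|_2/20$. So (9) gives Assumption 2.3 and $\|\Delta\|_2\ge\frac25\|\phi\|_2$. When $r=1$, $K$ is constant and $\|\Delta\|_1\ge\|\Delta\|_2^2/\|\Delta\|_\infty\ge cc_0/j$. In both cases,
$$\mathbb Q_j(f_\phi,f_\phi)\in\mathcal A_r(cc_0j^{-\gamma}).$$

The clusters $i>j$ use at most $2j^{2\gamma}$ draws, and $\chi^2(f_\phi\|1)\le2\|\phi\|_2^2$. Hence this law is within total variation $Cc_0$ of $\mathbb Q_j(f_\phi,1)$. By (8), the power of any valid test is at most $\alpha+Cc_0<1-\beta$. This proves $\varepsilon_r^*\ge cJ_\gamma^{-\gamma}$.

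### C.3 The term $(NJ^2\ell^4)^{-s/(4s+D)}$

Since $\mathcal A_1(\varepsilon)\subset\mathcal A_2(\varepsilon)$, it suffices to treat $r=1$. We need two priors with matching moments, one of which takes no positive values.

**Lemma C.1.** *Let $L\ge2$ be an integer, and let $a,t>0$ with $a/t$ below a small absolute constant. There are probability measures $\pi_0$ on $[-L^2t,0]$ and $\pi_1$ on $[-L^2t,a]$, with equal moments up to order $L$, such that*
$$\pi_0\{0\}\ge\tfrac12,\qquad \pi_1\{a\}\ge\tfrac14,\qquad \int|\theta|\,d\pi_0\le\frac{Ca^2}{t},\qquad \int\theta^2\,d\pi_0\le Ca^2.$$

**Parameters.** Let $\eta=(1-\alpha-\beta)/7$, $L=\lceil\ell\rceil$ and $\Theta=NJ^2L^4$. Set
$$b=\lceil b_0\Theta^{1/(4s+D)}\rceil,\qquad \tau=c_1\sqrt{K/N},\qquad t=\tau/L^2,\qquad a=c_0b^{-s}.$$
We choose $b_0\ge1$ large, then $c_1$ small, then $c_0$ small. Until the conclusion, $c$ and $C$ do not depend on these three constants.

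Put $\nu=C_1N$ and $\nu'=C_1J^2$. Take $C_1$ so large that Poisson variables with means $3\nu/4$ and $3\nu'/4$ exceed $2N$ and $2J^2$, respectively, with joint probability at least $1-\eta$.

By (4), $K\le Cb_0^D\sqrt\Theta\le Cb_0^DN$. We can therefore choose $c_1$ so that
$$\tau\le1/4,\qquad (\nu+\nu')\tau^2/K\le1.\tag{11}$$
Since $b^{4s+D}\ge\Theta$,
$$\frac{a^2}{t}\le\frac{c_0^2}{c_1J},\qquad \frac{N^2a^4}{K}\le c_0^4\frac{N}{J^2}\le c_0^4e^L.\tag{12}$$
If $b^{-s}\le1/J$, the desired bound follows from Section C.2. Otherwise $a/t\le c_0/c_1$, and Lemma C.1 applies. Let $\phi=\sum_k\theta_k\psi_k$, with i.i.d. coefficients from $\pi_0$ or from $\pi_1$.

**The prior $\pi_1$ gives alternatives.** By (10), $\mathbb E\|\phi\|_{H^s}^2\le Cc_0^2$. With probability at least $1-16/K$, at least $K/8$ coefficients equal $a$, and then $\|\phi\|_1\ge ca$.

Each value of $\phi_X$ or $\phi_Y$ is a number in $[0,1]$ times an average of at least $b$ coefficients. The first two moments of the priors agree, so
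$$\mathbb E\big(\|\phi_X\|_2^2+\|\phi_Y\|_2^2\big)\le Ca^2\big(a^2/t^2+1/b\big).$$
By (9) and Markov's inequality, $\mathbb Q_J(f_\phi,f_\phi)\in\mathcal A_1(ca)$ with probability at least $1-\eta$.

**The prior $\pi_0$ is rarely rejected.** Here $\phi\le0$, and $\mathbb E\|\phi\|_1\le\eta^2/J$ by (12). Markov's inequality and (8), with $\delta=\eta/J$, show that a valid test rejects with probability at most $\alpha+2\eta$ under the mixture $\mathbb E_{\pi_0}\mathbb Q_J(f_\phi,1)$.

**The two mixtures are close.** Given $\phi$, consider two independent Poisson processes. The first has intensity $\nu(1+\phi)$ and supplies the draws for clusters $i\le J$. The second supplies the other clusters. It has intensity $\nu'(1+\phi)$ for $\mathbb Q_J(f_\phi,f_\phi)$, and intensity $\nu'$ for $\mathbb Q_J(f_\phi,1)$.

Taking points in random order reproduces the required sample unless there are too few points, which has probability at most $\eta$. Passing to these processes therefore costs at most $2\eta$ in total variation.

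The mixtures of processes factor over cells. In one cell, let $\mathcal L_\theta$ and $\mathcal L'_\theta$ be the likelihood ratios of the two perturbed processes relative to $\theta=0$. The Poisson likelihood formula gives
$$\mathbb E_0\mathcal L_\theta\mathcal L_{\vartheta}=e^{\mu\theta\vartheta},\qquad \mathbb E_0\mathcal L'_\theta\mathcal L'_{\vartheta}=e^{\mu'\theta\vartheta},$$
where $\mu=\nu\|\psi_k\|_2^2\le\nu/K$ and $\mu'=\nu'\|\psi_k\|_2^2\le\nu'/K$. Define
$$F_1=\int\mathcal L_\theta\mathcal L'_\theta\,d\pi_1,\qquad F_0=\int\mathcal L_\theta\mathcal L'_\theta\,d\pi_0,\qquad F_*=\int\mathcal L_\theta\,d\pi_0.$$
We must compare the $K$-fold products of $F_1$ and $F_*$. The atom of $\pi_0$ at zero gives $F_0,F_*\ge1/2$.

For $k\ge2$, the $k$th moments of both priors are at most $Ca^2\tau^{k-2}$ in absolute value. Moment matching, (11) and (12) give
$$K\chi^2(F_1\|F_0)\le2K\sum_{k>L}\frac{(\mu+\mu')^k}{k!}\Big(\int\theta^k\,d(\pi_1-\pi_0)\Big)^2\le\frac{CN^2a^4}{K\,L!}\le Cc_0^4.$$
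For the second comparison, (11) and (12) give
$$K\chi^2(F_0\|F_*)\le2K\iint e^{\mu\theta\vartheta}\big(e^{\mu'\theta\vartheta}-1\big)\,d\pi_0\,d\pi_0\le C\nu'\Big(\frac{a^2}{t}\Big)^2\le\frac{Cc_0^4}{c_1^2}.$$
For small $c_0$, the two product laws are thus within total variation $\eta$.

**Conclusion.** A valid test has average power at most $\alpha+5\eta$ under $\pi_1$. Power $1-\beta$ throughout $\mathcal A_1(ca)$ would make this average at least $1-\beta-\eta$, a contradiction. Since $a\asymp(NJ^2\ell^4)^{-s/(4s+D)}$, the theorem follows. $\square$

## D Proof of Theorem 3.3

### D.1 Part (a)

When $n_i=d_i$, all alternatives in Appendix C are i.i.d. samples. This gives the lower bound.

For the upper bound, take $\varepsilon_0=\Phi_1(1)$ and $b=\lceil\varepsilon_0^{-1/s}\rceil$. As in Appendix B, we may assume that $J\ge8$, that $N$ is large, and that $K\le N/\log^2N$.

Let $\nu=N/18$, and draw independent Poisson variables $M_1,M_2$ with mean $\nu$. The training clusters contain at least $N/3$ observations. Keep $M_1$ of them. From $2M_2$ others, form $M_2$ points by pairing the $X$ of one observation with the $Y$ of another.

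If there are too few observations, set $g=0$. This has probability at most $\beta/4$, so at that cost we may analyze an infinite i.i.d. training sequence.

The counts $U,V$ of the two samples in each cell are then Poisson, and all counts are independent. Their means are at most $\bar\mu=B^2\nu/K$, and $\bar\mu\ge1$. Put
$$y=2\sqrt{\bar\mu},\qquad t=yK/\nu\asymp\sqrt{K/N},\qquad g=\operatorname{clip}\{(U-V)/(2y)\}\ \text{ on each cell}.$$
We reject when $T(g,J)\ge1/\alpha$. The validity argument of Appendix B applies unchanged.

Consider a cell with $x=\mathbb E(U-V)=y\bar\Delta/t\ge0$; the other sign is symmetric. Write $U-V=E+E'$, where $E$ is symmetric with variance at most $y^2/2$, and $E'$ is an independent Poisson variable with mean $x$. Since $\operatorname{clip}$ is odd and nondecreasing,
$$\mathbb Eg\ge\Pr(|E|\le y)\,\frac{\mathbb E\min(E',y)}{2y}\ge\frac18\min(x/y,1).$$
The last step uses $\min(E',y)\ge E'-E'^2/(4y)$ and $y\ge2$ when $x\le y$, and monotonicity in $x$ otherwise. Summing over cells gives $\mathbb EG(g)\ge\Psi(t)/(8t)$.

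Always $\operatorname{Var}g\le1$. If $x\ge4y$, Chebyshev's inequality gives $\operatorname{Var}g\le4\Pr(U-V<2y)\le8y^2/x^2$. Thus $\bar\Delta^2\operatorname{Var}g\le16\min(\bar\Delta^2,t^2)$, and so $\operatorname{Var}G(g)\le16\Psi(t)/K$. With probability at least $1-\beta/4$,
$$G(g)\ge\frac{\Psi(t)}{8t}-C\sqrt{\frac{\Psi(t)}K}\ge\frac{\Psi(t)-C/N}{16t}.$$
Inequality (7) holds with $t$ in place of $\sigma$. Case 1 of Appendix B now gives the upper bound.

Finally, put $z=N/J^2$. If $z$ is bounded, then $\Phi_1(1)=O(N^{-2s/(4s+D)})$. Conversely,
$$N^{2s/(4s+D)}\,\Phi_1(\ell^{-4})\ge\{z/\log^4(e+z)\}^{s/(4s+D)},$$
which is unbounded if $z$ is unbounded. $\square$

### D.2 Part (b)

The lower bound follows from Theorem 3.1 and (4). For the upper bound, we may assume that $m$ is large. Let $\gamma=\gamma_2$ and
$$\varepsilon_0=N^{-2s/(4s+D)}+m^{-\gamma},\qquad b=\lceil\varepsilon_0^{-1/s}\rceil,\qquad t=m\varepsilon_0^2.$$
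We reject when $T(g_{t,0},n)\ge1/\alpha$. Here $S(n)=m-2$, $K\le N/\log^2N$ and $K/N\le CN\varepsilon_0^4$. Also, $N\varepsilon_0^2\ge N^{D/(4s+D)}$.

If $\gamma=1/2$, then $t\ge1$. Otherwise $t\ge\varepsilon_0^{1-D/(2s)}\ge c\sqrt K\varepsilon_0$. In both cases $t\ge\sigma$ for large $N$, so Lemma A.3 applies.

Suppose $\|\Delta\|_2\ge4A\varepsilon_0$ for a large constant $A$, so that $\|\bar\Delta\|_2\ge A\varepsilon_0$. Since $\|\bar\Delta\|_\infty\le\min(B^2,\sqrt K\|\bar\Delta\|_2)$,
$$\Psi(t)\ge\|\bar\Delta\|_2^2\min(1,t/\|\bar\Delta\|_\infty)\ge cA\varepsilon_0^2.$$
On the event of Lemma A.3, it follows that $G(g_{t,0})\ge\Psi(t)/(8t)\ge cA/m$ and
$$\frac{\|g_{t,0}\|_2^2}{n\,G(g_{t,0})}\le C\,\frac{\Psi(t)+K/N}{N\varepsilon_0^2\,\Psi(t)}\le\frac{C}{N\varepsilon_0^2}+\frac CA.$$
Both conditions in (5) hold with $\kappa=\log(3/\alpha)$, and Lemma B.1 completes the proof. $\square$

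## E Proofs of the lemmas

**Proof of Lemma A.1.** Apply (1) to $\lambda h$ and compare second-order terms as $\lambda\to0$. This gives the variance bound.

For i.i.d. draws with weights $w_j\le1/n_i$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ bounds the logarithm of the left side of (1) by
$$\sum_j(n_iw_j)^2Ph^2\le n_iPh^2.$$
By convexity, (1) also holds when the cluster splits into groups, each consisting of at least $n_i$ independent observations. Singletons cover arbitrary dependence. Residue classes modulo $m_0+1$ cover the longitudinal example.

For random effects, the same calculation given $U$ yields
$$\log\mathbb E\big[e^{n_i(\hat P_i-P_U)h}\mid U\big]\le(n_i^2/d_i)P_Uh^2\le n_iPh^2/2.$$
The variable $(P_U-P)h$ is centered and bounded by $(\rho Ph^2)^{1/2}$. By Hoeffding's lemma it contributes at most $n_i^2\rho Ph^2/2\le n_iPh^2/2$. $\square$

**Proof of Lemma A.2.** Let $F$ be the Fourier truncation of $\Delta$ to $|\omega|_\infty\le b'=b/(4\pi D)$. Then $\|\Delta-F\|_r\le\|\Delta-F\|_2\le Cb^{-s}$.

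Bernstein's inequality for trigonometric polynomials states that $\|\partial_kF\|_r\le2\pi b'\|F\|_r$. Applying the one-dimensional Poincaré inequality in each coordinate gives
$$\|F-\Pi F\|_r\le b^{-1}\sum_{k=1}^D\|\partial_kF\|_r\le\tfrac12\|F\|_r.$$
The claim follows because $\Pi$ is a contraction on $L_r$. $\square$

**Proof of Lemma A.3.** The training clusters have total effective size $N_0\ge N/3$. By independence, $\hat P$ satisfies (1) with $N_0$ in place of $n_i$. If $P(E)\le a$ and $0<x\le N_0a$, Chernoff's bound with $h=\pm\sqrt{x/(N_0a)}\,\mathbf 1_E$ gives
$$\Pr\big(|\hat P(E)-P(E)|>2\sqrt{ax/N_0}\big)\le2e^{-x}.$$
Apply this with $x=\log(24K/\beta)$ to the joint and marginal cells, taking $a$ to be $B$ times the volume of the cell.

Let $\zeta,\zeta_X,\zeta_Y$ be the centered joint and marginal histograms. With probability at least $1-\beta/4$, all three are bounded by $2\sqrt{BKx/N_0}\le2B$. Moreover,
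$$\xi=\zeta-\zeta_X\otimes\Pi f_Y-\Pi f_X\otimes\zeta_Y-\zeta_X\otimes\zeta_Y.\tag{13}$$
On that event, therefore, $\|\xi\|_\infty\le\sigma/2$ for large $C_0$.

By Lemma A.1, the expected squared $L_2$ norms of $\zeta,\zeta_X,\zeta_Y$ are at most $2K/N_0$, $2b^p/N_0$ and $2b^q/N_0$. Hence $\mathbb E\|\zeta_X\otimes\zeta_Y\|_2\le2\sqrt K/N_0\le C/\sqrt N$, and $\mathbb E\|\xi\|_2\le C\sqrt{K/N}$.

Let $v=\bar\Delta\mathbf 1\{|\bar\Delta|\le t\}$. Its inner product with each of the first three terms in (13) has the form $(\hat P-P)h$ with $Ph^2\le C\|v\|_2^2$. Thus $\mathbb E|\langle v,\xi\rangle|\le C\|v\|_2/\sqrt N$. By Markov's inequality, outside a further event of probability $\beta/4$,
$$\|\xi\|_2\le C\sqrt{K/N},\qquad |\langle v,\xi\rangle|\le C\|v\|_2/\sqrt N.$$

Where $|\bar\Delta|\le t$, no clipping occurs. Elsewhere, $g_{t,0}\bar\Delta\ge|\bar\Delta|/4$. Therefore
$$G(g_{t,0})\ge\frac{\|v\|_2^2-C\|v\|_2/\sqrt N}{2t}+\frac{\|\bar\Delta-v\|_1}{4}\ge\frac{\Psi(t)-C/N}{4t}.$$
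The last claim follows from $|g_{t,0}|\le\min(|\bar\Delta|/t,1)+|\xi|/t$. $\square$

**Proof of Lemma B.1.** Write $G=G(g)\in(0,2]$. The $W_l$ are independent with mean $G/2$.

We first show that $\operatorname{Var}W_l\le C\|g\|_2^2/n_{3l}$. Lemma A.1 handles the term $\hat P_{3l}g$. For the product term, condition on cluster $3l-1$. By Lemma A.1 and Jensen's inequality, both the expected conditional variance and the variance of the conditional mean are at most $2(P_X\otimes P_Y)g^2/n_{3l}$. This proves the variance bound.

Let $\Lambda=\sum_l\lambda_l$. The ordering of the $n_i$ gives $\Lambda\ge S(u)/6$. Since $\lambda_l\le n_{3l}/u$, the second condition in (5) gives
$$\sum_l\lambda_l^2\operatorname{Var}W_l\le C\Lambda\|g\|_2^2/u\le\Lambda G/8.$$

On $[-1/2,1/2]$, the function $x-x^2$ is 2-Lipschitz and is at most $\log(1+x)$. So $V=\sum_l(\lambda_lW_l-\lambda_l^2W_l^2)$ satisfies $V\le\log T(g,u)$. Using $\lambda_lG\le1$, we get
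$$\mathbb EV\ge\Lambda G\big(\tfrac12-\tfrac14-\tfrac18\big)=\frac{\Lambda G}8,\qquad \operatorname{Var}V\le\frac{\Lambda G}2.$$
By Chebyshev's inequality, $V\ge\Lambda G/16$ with probability at least $1-128/(\Lambda G)$. The first condition in (5) finishes the proof. $\square$

**Proof of Lemma C.1.** Let $\mathcal Z=\{2\}\cup\{1^2,\dots,L^2\}$, so that $\sum_{z\in\mathcal Z}1/z<3$. Put
$$Q(x)=\prod_{z\in\mathcal Z}\Big(1+\frac{x}{tz}\Big),\qquad \Omega(x)=x(x^2-a^2)Q(x).$$
Give each of the $L+4$ simple roots $x$ of $\Omega$ the weight $w_x=a^2/\Omega'(x)$. Lagrange interpolation shows that $\sum_xw_xx^k=0$ for $0\le k\le L+2$. Explicitly,
$$w_0=-1,\qquad w_{\pm a}=\frac1{2Q(\pm a)}>0,\qquad |w_{-tz}|=\frac{a^2}{(t^2z^2-a^2)\,\Gamma_z},$$
where $\Gamma_z=\prod_{z'\in\mathcal Z\setminus\{z\}}|1-z/z'|$.

For $1\le i\le L$,
$$\Gamma_{i^2}=\Big|1-\frac{i^2}2\Big|\,\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac{i^2}8.$$
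Also,
$$\Gamma_2\ge\frac12\Big(1-2\sum_{i\ge3}i^{-2}\Big)\ge\frac1{10}.$$
Hence $|w_{-tz}|\le40a^2/(t^2z^3)$, and
$$\sum_{z\in\mathcal Z}|w_{-tz}|(tz)^k\le Ca^2t^{k-2}\qquad(k=0,1,2).\tag{14}$$

The positive and negative parts of $\sum_xw_x\delta_x$ have a common mass, which lies in $[1,1+Ca^2/t^2]$. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively. Their moments match up to order $L$, and $\pi_0$ is supported on $\{0\}\cup(-t\mathcal Z)$.

The two integral bounds follow from (14). For small $a/t$, the two atom bounds follow from $w_0=-1$ and $Q(a)\le e^{3a/t}$. $\square$
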